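# Exact and Efficient Inference on Counterfactual Distributions in the Linear Quantile Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernozhukov, Fernández-Val and Melly proved a functional central limit theorem for regression estimators of counterfactual distributions and derived asymptotic confidence bands from it. We strengthen that theorem for the correctly specified linear quantile model with bounded regressors and a given counterfactual covariate distribution. First, we give it a finite-sample form: with prescribed probability, the estimation error differs from a process of exactly known law by at most an observable remainder. The resulting bands have at least nominal coverage at every sample size, with no density, tail or moment condition on the outcome. Second, with i.i.d. sampling and a fixed number of regressors, the remainder vanishes under a continuity condition weaker than the original one. If the continuity is of Hölder type, exact coverage costs nothing to first order. Third, if the coefficient curve is also twice continuously differentiable, a corrected estimator attains the semiparametric efficiency bound, and its exact band has the smallest possible asymptotic maximal width. The original band can be wider by an arbitrarily large factor.

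*Key words:* counterfactual distribution, quantile regression, finite-sample inference, semiparametric efficiency.

## 1. Introduction

How would wages be distributed if workers had different characteristics but were paid according to the same schedule? A standard answer fits quantile regressions, converts them into a conditional distribution function, and integrates that function against the new covariate distribution (Gosling, Machin and Meghir, 2000; Machado and Mata, 2005). Chernozhukov, Fernández-Val and Melly (2009, 2013; CFM below) supplied the inference theory. Theorem 1 of their 2009 paper shows that the estimation error, multiplied by $\sqrt n$, converges to a Gaussian process. Bootstrap bands follow.

For quantile regression this leaves two gaps. The guarantee is asymptotic and needs well-behaved conditional densities. Without them, the limiting coverage of the bootstrap band can be arbitrarily close to zero. In addition, the estimator uses only part of the information in the model. Section 4 gives an example of each problem.

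This paper closes both gaps with one procedure, for a given counterfactual covariate distribution, as in CFM's Theorem 1. We call a band *exact* if its coverage is at least nominal at every sample size.

* Theorem 1 is a finite-sample form of the limit theorem. It gives exact bands in every linear quantile model with bounded regressors.
* Theorem 2 shows that its remainder vanishes in regular models of fixed dimension. This recovers CFM's limit, without trimming and for a class that includes unbounded outcomes. Under Hölder continuity, the exact band is asymptotically no wider than theirs.
* Theorem 3 shows that, if the coefficient curve is also twice continuously differentiable, the corrected procedure is efficient and no valid band has a smaller asymptotic maximal width.
* Theorem 4 shows that, for policies inside the convex hull of an i.i.d. design, the band has width of order $n^{-1/2}$ however irregular the outcome is, provided its preliminary error probability is held fixed.

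The method rests on the fact that the true coefficient curve solves the sample quantile regression equations with a right-hand side of known law. The data therefore show how far those equations are from linear over all plausible right-hand sides. We measure this nonlinearity and add it to the critical value.

Several ingredients are borrowed. The pivotal score is used by Parzen, Wei and Ying (1994). Chernozhukov, Hansen and Jansson (2009), the closest work on coverage, invert it to obtain exact regions for a coefficient vector. Projections of such regions are conservative even in the limit. Spending a small error probability on a preliminary confidence set is the device of Berger and Boos (1994). Romano and Wolf (2000) use a device of this kind to obtain exact and efficient intervals for a bounded mean, and Chaudhuri and Zivot (2011) use one to refine projection inference.

On efficiency, Newey and Powell (1990) and Koenker and Zhao (1994) study optimal weighting. Chen, Lin, Wang and Ying (2017) derive efficient scores for linear quantile models and propose a nearly efficient estimator for finitely many levels. Reaching a bound with a growing set of moments goes back to Chamberlain (1987). Other extensions of counterfactual and quantile inference, such as Rothe (2010), Belloni et al. (2019) and Escanciano and Gazzei (2026), allow richer first steps and give asymptotic guarantees. We know of no earlier band for a counterfactual distribution in this model that is both exact and first-order optimal.

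Section 2 constructs the procedure, Section 3 states the results, Section 4 gives the examples, and Section 5 concludes. The theorems are proved in the Appendix.

## 2. Methods for Exact Counterfactual Analysis

**2.1. Model and target.** We observe a main sample $(X_i,Y_i)$, $i\le n$, with $n\ge2$, and a separate pilot sample of size $m$. A policy is a probability distribution $\nu$ for the covariates. Let $\mathcal G$ be generated by $X_1,\dots,X_n$, the pilot sample and $\nu$.

**Condition M.** *A known compact set $\mathcal X\subset\{x\in\mathbb R^p:x_1=1\}$ contains the covariates and the support of $\nu$. There is a curve $\beta:(0,1)\to\mathbb R^p$ such that $u\mapsto x'\beta(u)$ is nondecreasing for each $x\in\mathcal X$, and $Y_i=X_i'\beta(U_i)$. The $U_i$ are i.i.d. uniform on $(0,1)$ and independent of $\mathcal G$.*

This says only that the linear quantile model is correct. The outcome may have atoms, gaps in its support, or arbitrary tails. The policy may be an empirical covariate distribution or a known transformation of one.

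Let $\hat\beta(u)$ be a measurable choice of regression quantile in the main sample. The conditional distribution function and its usual estimator are
$$F(y|x)=\int_0^1 1\{x'\beta(u)\le y\}\,du,\qquad \hat F(y|x)=\int_0^1 1\{x'\hat\beta(u)\le y\}\,du .$$
A subscript $\nu$ denotes integration over $x$. The target is $F_\nu(y)=\int F(y|x)\,\nu(dx)$.

**2.2. The pivot and the plausible coefficients.** Fix a level $\alpha\in(0,1)$ and a preliminary error probability $\delta\in(0,\alpha)$. Put
$$\varepsilon_n=n^{-3/5},\qquad \mathcal U=[\varepsilon_n,1-\varepsilon_n],\qquad \bar u=\min(u,1-u),\qquad w(t)=(t+1/n)^{1/4},$$
and
$$S(u)=n^{-1/2}\sum_iX_i\,(u-1\{U_i\le u\}),\qquad N=\sup_{u,v\in[0,1]}\frac{|S(u)-S(v)|}{w(|u-v|)}.$$
The process $S$ is unobserved, but its law given $\mathcal G$ is known. Let $M$ be the conditional $(1-\delta)$-quantile of $N$.

Call $d\in[0,1]^n$ a *labeling* for $b\in\mathbb R^p$ if $1\{Y_i<X_i'b\}\le d_i\le1\{Y_i\le X_i'b\}$ for all $i$. Its score is $s(u,d)=n^{-1/2}\sum_iX_i(u-d_i)$. By the first-order conditions, $\hat\beta(u)$ has a labeling $\hat d(u)$ with score zero. The observable set of plausible triples is
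$$\mathcal B=\{(u,b,d):\ u\in\mathcal U,\ d\text{ is a labeling for }b,\ |s(u,d)|\le Mw(\bar u)\}.$$

**2.3. Pilot quantities and the corrected estimator.** Let $\tilde\beta$ and $\tilde F$ be the analogues of $\hat\beta$ and $\hat F$ in the pilot sample.

We estimate the unit tangent of the coefficient curve as follows. With $L=\lceil m^{1/4}\rceil$, let $\tilde\gamma(l/L)$ be the unit vector in the direction of $\tilde\beta((l+1)/L)-\tilde\beta(l/L)$, for $1\le l\le L-2$. Interpolate linearly and extend by constants to $[0,1]$. If this is undefined, or if $x'\tilde\gamma(u)\le0$ somewhere on $\mathcal X\times[0,1]$, use $\tilde\gamma\equiv e_1=(1,0,\dots,0)'$.

Write $E_n$ for averages over the main covariates, and use Moore–Penrose inverses where needed. Set
$$\tilde r(x,u)=\frac{x}{x'\tilde\gamma(u)},\qquad \tilde J(u)=E_n[X\tilde r(X,u)'],\qquad \tilde a(x,u)=\tilde J(u)^{-1}\tilde r(x,u).$$

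The efficiency correction uses further moments. List all pairs $(\phi_j,t_j)$ of a monomial, scaled to be bounded by one on $\mathcal X$, and a rational level in $(0,1)$. Allowing repetitions, arrange that $\bar t_j\ge1/(j+1)$. Choose an integer $K\ge0$ with $K+1\le n^{3/5}$. For $j\le K$ put
$$\tilde k_j(x)=\phi_j(x)-x'\tilde J(t_j)^{-1}E_n[\tilde r(X,t_j)\phi_j(X)],$$
$$A_j=n^{-1/2}\sum_i\tilde k_j(X_i)(t_j-1\{U_i\le t_j\}),\qquad \hat A_j=n^{-1/2}\sum_i\tilde k_j(X_i)(t_j-\hat d_i(t_j)).$$
The matrices $\tilde\Omega=\operatorname{Var}(A|\mathcal G)$ and $\tilde\Gamma(u)=\operatorname{Cov}(S(u),A|\mathcal G)$ are known. Let $\tilde\Lambda(u)=\tilde\Gamma(u)(\tilde\Omega+I/K)^{-1}$.

With $\tilde u=\tilde F(y|x)$, the corrected estimator and the pivotal process are
$$\check F(y|x)=\hat F(y|x)+n^{-1/2}\tilde a(x,\tilde u)'\tilde\Lambda(\tilde u)\hat A,$$
$$\tilde Z(y,x)=-\tilde a(x,\tilde u)'\{S(\tilde u)-\tilde\Lambda(\tilde u)A\}.$$
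If $K=0$, all terms containing $\tilde\Lambda$ are omitted, and $\check F$ is the estimator studied by CFM. For any $K$, the law of $\tilde Z$ given $\mathcal G$ is known and can be simulated by drawing new uniforms.

**2.4. The remainder and the band.** Define the observable quantities
$$D=2\sqrt n\,\varepsilon_n+\sup_{(u,b,d)\in\mathcal B,\ x\in\mathcal X}\Big|\sqrt n\,\{\hat F(x'b|x)-u\}+\tilde a(x,u)'s(u,d)\Big|,$$
$$\rho_j=\sup_{(t_j,b,d)\in\mathcal B}\Big|n^{-1/2}\sum_i\tilde k_j(X_i)\{d_i-\hat d_i(t_j)\}\Big|,$$
$$\bar a=\sup|\tilde a|,\qquad \Delta=\sup|\hat F-\tilde F|+(D+\bar aM)/\sqrt n+2\varepsilon_n .$$
An empty supremum is zero. The remainder is
$$R=D+M\Big\{\bar a\,w(\Delta)+\sup_{x,\ |u-v|\le\Delta}|\tilde a(x,u)-\tilde a(x,v)|\Big\}+\bar a\,|\rho|\sup_u\|\tilde\Lambda(u)\|. \tag{2.1}$$

The set $\mathcal B$ also bounds $F(y|x)$ directly. Let $F^-(y|x)$ be the supremum of those $u\in\mathcal U$ at which every plausible $b$ satisfies $x'b\le y$. Let $F^+(y|x)$ be the infimum of those at which every plausible $b$ satisfies $x'b>y$, with $\inf\emptyset=1$. These functions are semialgebraic, hence measurable.

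Let $\hat q$ be the conditional $(1-\alpha+\delta)$-quantile of $\sup_y|\tilde Z_\nu(y)|$. The band is
$$I(y)=\Big[\check F_\nu(y)-\frac{\hat q+R}{\sqrt n},\ \check F_\nu(y)+\frac{\hat q+R}{\sqrt n}\Big]\cap\big[F^-_\nu(y),\,F^+_\nu(y)\big]. \tag{2.2}$$

## 3. Finite-Sample and Limit Theory for the Policy Estimators

**3.1. Exact theory.** The first result needs only the model.

**Theorem 1** (Finite-sample form of the limit theorem). *Under Condition M,*
$$P\Big(\sup_{y\in\mathbb R,\ x\in\mathcal X}\big|\sqrt n\,\{\check F(y|x)-F(y|x)\}-\tilde Z(y,x)\big|\le R\ \Big|\ \mathcal G\Big)\ge1-\delta,$$
*and*
$$P\big(F_\nu(y)\in I(y)\text{ for all }y\in\mathbb R\ \big|\ \mathcal G\big)\ge1-\alpha .$$

The first statement covers all policies at once. For example, the difference of two counterfactual distributions has an exact band with remainder $2R$, whose critical value comes from the difference of the two pivotal processes.

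Quantiles follow by band inversion, as in Chernozhukov, Fernández-Val, Melly and Wüthrich (2020). Write $I=[I^-,I^+]$. On the coverage event, every $\tau$-quantile of $F_\nu$ lies between $\inf\{y:I^+(y)\ge\tau\}$ and $\inf\{y:I^-(y)\ge\tau\}$.

**3.2. Conditions for the limit theory.** In Sections 3.2–3.4, $p$, $\beta$ and $\nu$ are fixed. Dots denote derivatives in $u$.

**Condition R.** *(a) The main and pilot observations are i.i.d., $E[XX']$ is nonsingular, and $\sqrt n\le m=o(n)$.*

*(b) The curve $\beta$ is continuously differentiable on $(0,1)$, with $\dot\beta=\sigma\gamma$, $\sigma>0$ and $|\gamma|=1$. The direction $\gamma$ extends continuously to $[0,1]$, with $x'\gamma(u)>0$ on $\mathcal X\times[0,1]$. The function $\log\sigma(u)$ is uniformly continuous in $\operatorname{logit}u$.*

Let $\omega$ be a concave modulus of continuity, with $\omega(t)\ge t$, for both $\gamma$ as a function of $u$ and $\log\sigma$ as a function of $\operatorname{logit}u$. The *Hölder case* is $\omega(t)=O(t^\kappa)$ as $t\downarrow0$, for some $\kappa>0$.

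CFM (2009) assume conditional densities that are uniformly continuous, bounded, and bounded away from zero on compact supports. Then $x'\dot\beta(u)=1/f(x'\beta(u)|x)$ is continuous and positive on $\mathcal X\times[0,1]$, so (b) holds.

Part (b) also holds, in the Hölder case, for linear location-scale models with positive scale and normal, logistic or Student errors. For these error laws, the derivative of $\log\sigma$ in $\operatorname{logit}u$ is $-u(1-u)f'/f^2$ evaluated at the $u$-quantile. It is bounded, which is the condition of Csörgő and Révész (1978).

Let $r,J,a,k_j$ be the population versions of $\tilde r,\tilde J,\tilde a,\tilde k_j$, with $\gamma$ and $E$ replacing $\tilde\gamma$ and $E_n$. In the space $L^2$ of functions of $(X,U)$, define
$$\psi_v(x,u)=x\,(v-1\{u\le v\}),\qquad g_j(x,u)=k_j(x)(t_j-1\{u\le t_j\}).$$
Let $\Pi_Kf=\sum_{j\le K}\lambda_jg_j$, where $\lambda$ minimizes
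$$\Big\|f-\sum_{j\le K}\lambda_jg_j\Big\|_2^2+|\lambda|^2/K .$$
Set $\Pi_0=0$, and let $\Pi_\infty$ be the orthogonal projection onto the closed span $\mathcal N$ of all the $g_j$. These operators act on vectors coordinatewise.

Let $\mathbb G$ be the centered Gaussian process on $L^2$ whose covariance is the inner product. Define
$$Z_K(y,x)=-a(x,v)'\,\mathbb G\{(I-\Pi_K)\psi_v\},\qquad v=F(y|x).$$
Write $q_K(\alpha)$ for the $(1-\alpha)$-quantile of $\sup_y|Z_{K,\nu}(y)|$. The process $Z_0$ is CFM's limit. Their Kolmogorov–Smirnov band therefore has asymptotic half-width $q_0(\alpha)/\sqrt n$.

**3.3. Limit theory for the estimator and the band.**

**Theorem 2** (Vanishing remainder and Gaussian limit). *Assume Conditions M and R. Let $K\le\log n$ and $\delta\ge1/n$, with $K\to K_*\in\{0,1,\dots,\infty\}$ and $\delta\to\delta_*\in[0,\alpha)$. Suppose that*
$$(1+K)^3\,\log(e/\delta)\,\omega(n^{-1/25})\to0. \tag{3.1}$$
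*Then $R\to_P0$,*
$$\sqrt n\,(\check F-F)\Rightarrow Z_{K_*}\ \text{ in }\ell^\infty(\mathbb R\times\mathcal X),\qquad \sqrt n\,(\check F_\nu-F_\nu)\Rightarrow Z_{K_*,\nu}\ \text{ in }\ell^\infty(\mathbb R),$$
*and $\hat q+R\to_Pq_{K_*}(\alpha-\delta_*)$. Moreover, $q_\infty\le q_K\le q_0$ for every $K$.*

Condition (3.1) always holds for fixed $K$ and $\delta$. Taking $K=0$ recovers CFM's theorem for quantile regression. In the Hölder case, (3.1) also holds for $\delta=\alpha/\log n$ and any $K\le\log n$. The exact band is then asymptotically no wider than CFM's band at the same level.

**3.4. Efficiency.** For a smooth $\zeta:(0,1)\to\mathbb R^p$ with compact support, the curve $\beta+\theta\zeta$ satisfies Conditions M and R when $|\theta|$ is small. Efficiency is measured relative to these submodels. The sequences $\beta+n^{-1/2}\zeta$ are the local alternatives.

**Theorem 3** (Efficiency and optimal width). *Assume the conditions of Theorem 2 with $K_*=\infty$ and $\delta_*=0$. Suppose that $\beta$ is twice continuously differentiable on $(0,1)$.*

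*(i) For each $y$, $\check F_\nu(y)$ is asymptotically linear with the efficient influence function. The covariance of $Z_{\infty,\nu}$ is the efficiency bound.*

*(ii) Consider any band with asymptotic coverage at least $1-\alpha$ under each local alternative. Suppose that under $\beta$ its maximal half-width is at most $q/\sqrt n$ with probability tending to one. Then $q\ge q_\infty(\alpha)$. The exact band (2.2) has maximal half-width at most $\{q_\infty(\alpha)+o_P(1)\}/\sqrt n$.*

*(iii) Suppose that no nonzero polynomial of degree at most two in the nonconstant regressors vanishes almost surely. Suppose also that the model is not a pure location shift, that is, $\gamma\not\equiv e_1$. Then at each level $F(y|x)=v\in(0,1)$,*
$$\operatorname{Var}Z_\infty(y,x)<\operatorname{Var}Z_0(y,x)$$
*for all $x\in\mathcal X$ with at most one exception.*

Part (ii) applies in particular to every exact band.

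**3.5. Width without regularity.** Coverage outside Condition R is useful only if the band remains informative there.

**Theorem 4** (Width in every model). *Assume Condition M. Let the $X_i$ be i.i.d. from a fixed law with $E[XX']$ nonsingular. Let $\nu$ be supported in a fixed compact subset $\mathcal X_0$ of the relative interior of the convex hull of the support of $X$. Then*
$$\sup_y\ \operatorname{length}I(y)=O_P\big(n^{-1/2}\log(e/\delta)\big),$$
*uniformly over all curves $\beta$ satisfying Condition M.*

**3.6. Sampling uncertainty in the policy.** Suppose that $\nu$ is the empirical law of $n_1$ i.i.d. draws from an unknown law $\nu_0$ on $\mathcal X$, and that the target is $F_{\nu_0}$. Widening (2.2) on each side by
$$\big\{\sqrt{\pi}+\sqrt{\log(1/\delta_1)}\big\}\big/\sqrt{2n_1}$$
gives coverage at least $1-\alpha-\delta_1$.

To see this, note that $F_\nu$ is the conditional expectation of an empirical distribution function of $n_1$ draws from $F_{\nu_0}$. Jensen's inequality and the tail bound $2e^{-2n_1t^2}$ of Massart (1990) give $E\sup|F_\nu-F_{\nu_0}|\le\sqrt{\pi/(2n_1)}$. The bounded differences inequality gives the second term. This adjustment is conservative, and we make no optimality claim for it.

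## 4. Two Examples

**Example 1. The gain in width is unbounded.** Let $X=(1,W)'$ and $Y=(1+W)U$. Let $W=\ell$ with probability $\ell^{-1/2}$, and otherwise let $W$ be $0$ or $1$ with equal probabilities. Take $\nu$ to be the point mass at $x=(1,1)'$. For each $\ell>1$, the model satisfies CFM's conditions and those of Theorem 3.

Here $a=a(x,u)$ does not depend on $u$. It solves $E[XX'/(1+W)]\,a=(1/2,1/2)'$. As $\ell\to\infty$, the entries of this matrix are asymptotic to $3/4$, $1/4$ and $\sqrt\ell$. Hence
$$a_1\to2/3,\qquad a_2\sim1/(3\sqrt\ell),\qquad E(a'X)^2\sim\sqrt\ell/9.$$
The process $Z_{0,\nu}$ is $\{E(a'X)^2\}^{1/2}$ times a time-changed Brownian bridge.

By efficiency, the covariance of $Z_{\infty,\nu}$ is at most that of the empirical distribution function of the subsample $W=1$. The latter is $1/P(W=1)$ times the bridge covariance. Anderson's inequality now shows that $q_0(\alpha)/q_\infty(\alpha)$ grows at least like $\ell^{1/4}$.

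**Example 2. The bootstrap band can fail under Condition M.** Let $X$ encode $p$ equally likely cells, and let $Y$ be Bernoulli$(1/2)$ and independent of $X$. Take $\nu$ to be the point mass at $EX$. Condition M holds with $\beta(u)=1\{u>1/2\}e_1$, and $F_\nu=1/2$ on $[0,1)$.

Let $\hat\pi_j$ be the fraction of zeros in cell $j$. For almost every $u$, the fitted quantile at $EX$ is $p^{-1}\sum_j1\{u>\hat\pi_j\}$. Thus $\hat F_\nu$ equals the order statistic $\hat\pi_{(j)}$ on $[(j-1)/p,j/p)$.

After multiplication by $\sqrt{4n/p}$, the uniform error and its empirical bootstrap analogue converge jointly to
$$\max_j|\xi_j|\qquad\text{and}\qquad\max_j|(\xi+\xi^*)_{(j)}-\xi_{(j)}|,$$
where $\xi$ and $\xi^*$ are independent standard normal $p$-vectors.

The order statistics of $p$ standard normals are uniformly within $O_P(1)$ of $\Phi^{-1}(j/(p+1))$. This follows from the linear bounds in probability for uniform order statistics (Shorack and Wellner, 1986, Chapter 10). Apply it to $\xi$ and to $(\xi+\xi^*)/\sqrt2$. After division by $\sqrt{2\log p}$, the first maximum tends to $1$ and the second to $\sqrt2-1$.

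By Markov's inequality, the bootstrap critical value on this scale is below $0.7$ with probability tending to one. So the coverage of the bootstrap band tends to zero as first $n$ and then $p$ tend to infinity. For each $p$, the band (2.2) is exact, and it has width $O_P(n^{-1/2})$ when $\delta$ is fixed.

## 5. Conclusion

In the linear quantile model with bounded regressors and a given policy, regularity of the outcome distribution is not needed for coverage. It matters only for width. Under the smoothness conditions of Theorem 3, an exact band attains the smallest possible asymptotic maximal width.

The results require correct specification and do not cover CFM's distribution regression estimator. The exponent in (3.1) has not been optimized, and $R$ may be large in moderate samples. Evaluating $R$ involves finite-dimensional nonconvex maximizations, whose cost we have not studied.

## Appendix

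Constants $C,c>0$ may change from line to line and do not depend on $n$, $K$ or $\delta$. Write $h=n^{-1/2}$ and $\omega_n=\omega(n^{-1/25})$. The empirical process of the main sample is $\mathbb G_n$.

We use two standard maximal inequalities for a uniformly bounded class of VC type. First, $E\sup|\mathbb G_n|\le C$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Second, if all second moments are at most $v\ge1/n$, then
$$E\sup|\mathbb G_n|\le C\big(\sqrt{v\log n}+h\log n\big)$$
(Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). The constants depend only on the bound and the VC characteristics.

## Appendix A. Finite-Sample Results

**A.1. Proof of Theorem 1.** Work on the event $\{N\le M\}$, which has conditional probability at least $1-\delta$. Since $S(0)=S(1)=0$, we have $|S(u)|\le Mw(\bar u)\le M$.

By monotonicity, $d_i=1\{U_i\le u\}$ is a labeling for $\beta(u)$, and its score is $S(u)$. The true triple therefore belongs to $\mathcal B$ for every $u\in\mathcal U$. It follows that
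$$F^-\le F\le F^+,\qquad |\hat A_j-A_j|\le\rho_j. \tag{A.1}$$

Fix $(y,x)$ and put $u=F(y|x)$. If $u\ge2\varepsilon_n$, let $u_1=u-\varepsilon_n\in\mathcal U$. Then $x'\beta(u_1)\le y$, so $\hat F(y|x)\ge\hat F(x'\beta(u_1)|x)$. The definition of $D$ gives
$$\sqrt n\,\{\hat F(y|x)-u\}\ge-\tilde a(x,u_1)'S(u_1)-D.$$
If $u<2\varepsilon_n$, the same inequality holds with $u_1=0$, because $\hat F\ge0$ and $S(0)=0$.

Symmetrically, take $u_2=u+\varepsilon_n$ if $u\le1-2\varepsilon_n$, and $u_2=1$ otherwise. Then
$$\sqrt n\,\{\hat F(y|x)-u\}\le-\tilde a(x,u_2)'S(u_2)+D.$$

These inequalities give $|\hat F(y|x)-u|\le h(D+\bar aM)$. Hence both $u_1$ and $u_2$ are within $\Delta$ of $\tilde u$. Replacing either by $\tilde u$ changes $\tilde a'S$ by at most the middle term of (2.1). By (A.1), the term $\tilde a'\tilde\Lambda(\hat A-A)$ is bounded by the last term of (2.1). This proves the first statement.

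Integrate over $\nu$ and intersect with the event $\{\sup_y|\tilde Z_\nu|\le\hat q\}$, whose complement has conditional probability at most $\alpha-\delta$. Together with (A.1), this proves coverage. ∎

**A.2. Size of the pivot.**

**Lemma 1.** *Under Condition M, $P(N>C\tau\,|\,\mathcal G)\le e^{-\tau}$ for $\tau\ge1$, where $C$ depends only on $p$ and $\mathcal X$. Hence $M\le C\log(e/\delta)$.*

*Proof.* Consider a dyadic interval of length $\ell=2^{-j}$, with $0\le j\le\lceil\log_2n\rceil$. By Bernstein's inequality, for $t\ge1$ the increment of $S$ over this interval exceeds $C(\sqrt{\ell t}+ht)$ in norm with probability at most $e^{-t}$.

Take $t=\tau+2j+2$ and use $h\le\sqrt{2\ell}$. A union bound shows that all these increments are at most $C\tau\ell^{1/4}$, except with probability $e^{-\tau}/2$.

Except with the same probability, each of the shortest intervals contains at most $C(\tau+\log n)$ of the $U_i$. The oscillation of $S$ on it is then at most $C\tau n^{-1/4}$.

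Any interval consists of at most two dyadic intervals of each length not exceeding its own, together with two end pieces contained in shortest intervals. Summing the bounds proves the lemma. ∎

## Appendix B. Limit Theory

**B.1. Linearization over the plausible set.** Under Condition R, the matrices $J(u)$ are symmetric and uniformly positive definite. The functions $r$ and $a$ are bounded and have modulus of continuity $C\omega$ in $u$.

**Lemma 2.** *Assume Conditions M and R, and define $\mathcal B$ using any $M\in[0,C\log n]$. Put $T=1+M+N$ and $\eta=T\omega_n$. For $(u,b,d)\in\mathcal B$, let $\xi=\sqrt n\,\{b-\beta(u)\}/\sigma(u)$. Let $k$ range over the coordinates of $x$ and the $\phi_j$ with $j\le\log n$. With probability tending to one, uniformly over $\mathcal B$, $k$, $x\in\mathcal X$ and $y\in\mathbb R$,*
$$|\xi|\le CTw(\bar u), \tag{B.1}$$
$$h\sum_ik(X_i)(d_i-1\{U_i\le u\})=E[k(X)r(X,u)']\,\xi+O(\eta), \tag{B.2}$$
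$$\sqrt n\,\{F(x'b|x)-u\}=a(x,u)'\{S(u)-s(u,d)\}+O(\eta), \tag{B.3}$$
$$\sqrt n\,\{\hat F(y|x)-v\}=-a(x,v)'S(v)+O(\eta),\qquad v=F(y|x). \tag{B.4}$$

*Proof.* By Lemma 1 we may assume that $T\le C\log n$.

*Step 1: local expansion.* Consider any $u\in\mathcal U$ and any $b$ with $|\xi|\le w(\bar u)\log^2n$. Then
$$h|\xi|/\bar u\le Cn^{-1/20}\log^2n=o(n^{-1/25}).$$
For $|t-u|\le n^{-1/25}\bar u$, Condition R gives $x'\dot\beta(t)=\sigma(u)\,x'\gamma(u)\{1+O(\omega_n)\}$. The equation $x'\beta(t)=x'b$ therefore has its solution in this interval, and
$$F(x'b|x)=u+h\,r(x,u)'\xi\,\{1+O(\omega_n)\}\in(0,1). \tag{B.5}$$

Consider the functions $k_\pm(X)(1\{Y\le X'b\}-1\{U\le u\})$, and the same functions with $Y<X'b$. For each $k$, they lie in a bounded class of VC type whose characteristics do not depend on $k$. By (B.5), their second moments are at most $Ch\log^2n$.

Apply the second maximal inequality, sum over the $O(\log n)$ choices of $k$, and use Markov's inequality. With probability tending to one, $|\mathbb G_n|$ is at most $n^{-1/5}$ on all these functions. Also $n^{-1/5}\le\omega_nw(\bar u)$, because $w(\bar u)\ge n^{-3/20}$.

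Every labeling lies between the two indicators. So, for every labeling of such a $b$,
$$h\sum_ik(X_i)(d_i-1\{U_i\le u\})=E[kr']\,\xi+O\big(\omega_n\{|\xi|+w(\bar u)\}\big). \tag{B.6}$$
In particular, $s(u,d)=S(u)-J(u)\xi$ up to an error of the same order.

*Step 2: localization.* Let $\theta$ be a unit vector and take $\xi=C_0Tw(\bar u)\theta$. If $C_0$ is large, (B.6) gives $\theta's(u,d)<-Mw(\bar u)$ for every labeling.

Moving $b$ further in the direction $\theta$ cannot decrease any product $(X_i'\theta)d_i$. It therefore cannot increase $\theta's(u,d)$, and no point further along the ray is plausible. This proves (B.1).

Now (B.6) gives (B.2), and also $\xi=J(u)^{-1}\{S(u)-s(u,d)\}+O(\eta)$. Substitution into (B.5) gives (B.3).

*Step 3: inversion.* For $t\in\mathcal U$, put $G(t)=F(x'\hat\beta(t)|x)$. By (B.5), $x'\hat\beta(t)\le y$ if and only if $G(t)\le v$. By (B.3),
$$G(t)=t+h\,a(x,t)'S(t)+O(h\eta).$$

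For large $C_1$, the sign of $G(t)-v$ is that of $t-v$ whenever $|t-v|>C_1hT$. When $|t-v|\le C_1hT$,
$$|a(x,t)'S(t)-a(x,v)'S(v)|\le CN\{\omega(C_1hT)+w(C_1hT)\}\le C\eta. \tag{B.7}$$

Put $v^*=v-h\,a(x,v)'S(v)$. The set $\{t\in(0,1):x'\hat\beta(t)\le y\}$ thus differs from $(0,1)\cap(-\infty,v^*]$ by a set of measure $O(h\eta+\varepsilon_n)=O(h\eta)$. If $v^*\notin[0,1]$, then $\bar v\le C_1hT$ and $|S(v)|\le C\eta$, so $v^*$ is within $O(h\eta)$ of $[0,1]$. This proves (B.4). ∎

**B.2. Proof of Theorem 2.** Write $L_\delta=\log(e/\delta)$. By Lemma 1, $T=O_P(L_\delta)$.

*Step 1: the pilot.* Apply Lemma 2 to the pilot sample with $M=0$. It gives $\sup|\tilde F-F|=O_P(m^{-1/2})$. It also gives $|\tilde\beta(u)-\beta(u)|=\sigma(u)\,O_P(m^{-1/2})$, uniformly over $u\in[1/L,1-1/L]$.

On each interval $[l/L,(l+1)/L]$ with $1\le l\le L-2$, the logit changes by at most $2\log2$. Hence $\sigma$ varies there by a bounded factor. The increment of $\beta$ over this interval is $(\int\sigma)\{\gamma(l/L)+O(\omega(1/L))\}$. Therefore
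$$\sup|\tilde\gamma-\gamma|=O_P\big(\omega(1/L)+Lm^{-1/2}\big)=O_P(\omega_n).$$

For each $k$ in Lemma 2, the functions $k\,r(\cdot,u)$ form a bounded class that is Lipschitz in the finite-dimensional parameter $\gamma(u)$. The first maximal inequality, summed over $k$, shows that their sample averages have uniform error $O_P(h\log n)$. Consequently
$$\sup|\tilde a-a|+\max_{j\le K}\sup|\tilde k_j-k_j|=O_P(\omega_n). \tag{B.8}$$
The coefficients of $x$ in the $\tilde k_j$ are uniformly bounded with probability tending to one.

*Step 2: ridge fits.* Let $\lambda$ be the coefficient vector of $\Pi_Kf$. Comparison with $\lambda=0$ and the first-order condition give
$$\|f-\Pi_Kf\|_2^2+|\lambda|^2/K\le\|f\|_2^2,\qquad\|\Pi_Kf\|_2\le\|f\|_2. \tag{B.9}$$
The $g_j$ are uniformly bounded, so also $\|\Pi_Kf\|_\infty\le CK\|f\|_2$.

Comparison with any fixed finite combination of the $g_j$ shows that $\|f-\Pi_Kf\|_2$ tends to the distance from $f$ to $\mathcal N$ as $K\to\infty$. Since $\Pi_Kf\in\mathcal N$, it follows that $\Pi_Kf\to\Pi_\infty f$.

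The rows of $\tilde\Lambda(v)$ are the coefficients of the same ridge fit for $\psi_v$, computed with $\tilde k_j$ and the empirical covariate distribution. The bounds above therefore apply to this fit, with probability tending to one. In particular, $\sup\|\tilde\Lambda\|\le C\sqrt K$.

*Step 3: the remainder.* Use (B.4) at $y=x'b$, together with (B.3) and (B.7). Uniformly over $\mathcal B$,
$$\sqrt n\,\{\hat F(x'b|x)-u\}=-a(x,u)'s(u,d)+O(\eta).$$
With (B.8), this gives $D=O_P(L_\delta\omega_n)$. Next, $\Delta=O_P(n^{-1/4})$, so the middle term of (2.1) is also $O_P(L_\delta\omega_n)$.

Apply (B.2) to both $d$ and $\hat d(t_j)$. By construction, $E[k_j(X)r(X,t_j)]=0$. Hence (B.1) and (B.8) give $\max_j\rho_j=O_P(L_\delta\omega_n)$. Altogether,
$$R=O_P\{(1+K)L_\delta\omega_n\}=o_P(1).$$

*Step 4: the pivotal process.* Let $S^*=S-\tilde\Lambda A$. Define $\Omega,\Gamma,\Lambda$ from the population functions. The entries of $\tilde\Omega-\Omega$ and $\tilde\Gamma-\Gamma$ are uniformly $O_P(\omega_n)$. The identity
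$$\tilde\Lambda-\Lambda=\{\tilde\Gamma-\Gamma+\Lambda(\Omega-\tilde\Omega)\}(\tilde\Omega+I/K)^{-1}$$
then gives $\sup\|\tilde\Lambda-\Lambda\|=O_P(K^{5/2}\omega_n)$.

Conditional second moments give $|A|=O_P(\sqrt K)$ and $|A-(\mathbb G_ng_j)_{j\le K}|=O_P(\sqrt K\omega_n)$. Thus, by (3.1), uniformly in $v$,
$$S^*(v)=\mathbb G_n\{(I-\Pi_K)\psi_v\}+o_P(1). \tag{B.10}$$

At finitely many $v$, Step 2 allows us to replace $K$ by $K_*$. The summands are then i.i.d., square integrable, and centered given $X_i$. The Lindeberg theorem gives finite-dimensional convergence conditionally on $\mathcal G$.

For conditional tightness, Lemma 1 handles $S$. Let $f$ be a coordinate of $\psi_v-\psi_{v'}$, so that $\|f\|_2^2\le C|v-v'|$ under any covariate distribution on $\mathcal X$. By Step 2, the corresponding increment of $\tilde\Lambda A$ has conditional fourth moment at most
$$(3+CK^2/n)\|f\|_2^4\le C|v-v'|^2.$$
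The process $\tilde\Lambda A$ is continuous and vanishes at zero, so Kolmogorov's tightness criterion applies.

Therefore $S^*$ converges weakly, conditionally on $\mathcal G$ in probability, to the continuous process $v\mapsto\mathbb G\{(I-\Pi_{K_*})\psi_v\}$. By Step 1 and asymptotic equicontinuity, uniformly in $(y,x)$,
$$\tilde Z(y,x)=-a(x,F(y|x))'S^*(F(y|x))+o_P(1). \tag{B.11}$$
Hence $\tilde Z\Rightarrow Z_{K_*}$, both conditionally and unconditionally.

*Step 5: conclusions.* Neither $\check F$ nor $\tilde Z$ depends on $\delta$. Apply Theorem 1 and Step 3 with an arbitrarily small fixed $\delta$. This gives
$$\sup|\sqrt n(\check F-F)-\tilde Z|\to_P0, \tag{B.12}$$
which proves the first weak convergence. Integration over $\nu$ gives the second.

The support of a tight centered Gaussian law is a linear space. The support of $\sup_y|Z_{K_*,\nu}|$ is therefore $[0,\infty)$ or $\{0\}$, and its quantile function is continuous on $(0,1)$. Conditional weak convergence now gives $\hat q\to_Pq_{K_*}(\alpha-\delta_*)$.

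Finally, $\|(I-\Pi_\infty)f\|_2\le\|(I-\Pi_K)f\|_2\le\|f\|_2$ for all $f$. This orders the covariances, and Anderson's inequality orders the quantiles. ∎

## Appendix C. Efficiency

**Proof of Theorem 3.** Let $\mathcal H$ be the space of $g\in L^2$ with $\int_0^1g(X,u)\,du=0$. It contains $\mathcal N$ and the coordinates of every $\psi_v$. For $g\in\mathcal H$, write $G(x,t)=\int_0^tg(x,u)\,du$. Then
$$E[g\,g_j]=-E[k_j(X)G(X,t_j)],\qquad E[g\,\psi_v]=-E[XG(X,v)]. \tag{C.1}$$

*Step 1: scores.* Under $\beta+\theta\zeta$, the conditional supports are unchanged. The variable $F(Y|X)$, with $F$ computed at $\theta=0$, has conditional distribution function $H_\theta(v|x)$, determined by
$$x'(\beta+\theta\zeta)(H_\theta)=x'\beta(v).$$
Its density is $x'\dot\beta(v)/x'(\dot\beta+\theta\dot\zeta)(H_\theta)$. This density equals one outside a compact subinterval of $(0,1)$. For small $|\theta|$ it is bounded away from zero and continuously differentiable in $\theta$, with bounded derivative.

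The submodel is therefore differentiable in quadratic mean, with score
$$g_\zeta(x,u)=-\partial_u\{r(x,u)'\zeta(u)/\sigma(u)\}.$$
With $v=F(y|x)$, (C.1) gives
$$\partial_\theta F_\theta(y|x)\big|_{\theta=0}=-r(x,v)'\zeta(v)/\sigma(v)=E[-a(x,v)'\psi_v\;g_\zeta].$$
Thus $\varphi_y=-\int a(x,F(y|x))'\psi_{F(y|x)}\,\nu(dx)$ is a gradient for $F_\nu(y)$.

*Step 2: the closure of the scores is $\mathcal H\ominus\mathcal N$.* Each score is orthogonal to $\mathcal N$, by (C.1) and $E[k_jr(X,t_j)]=0$.

Conversely, let $g\in\mathcal H$ be orthogonal to $\mathcal N$, and put $b(t)=J(t)^{-1}E[XG(X,t)]$. For every monomial $\phi$ and rational $t$, (C.1) gives
$$E\big[\phi(X)\{G(X,t)-r(X,t)'b(t)\}\big]=0.$$
Polynomials are dense in $L^2$ of a compactly supported law, and both terms in braces are continuous in $t$. Hence, almost surely,
$$G(X,t)=r(X,t)'b(t)\quad\text{for all }t. \tag{C.2}$$
The functions $r$, $J$ and $\sigma$ are continuously differentiable on $(0,1)$. So $b$ belongs locally to the Sobolev space $H^1$.

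Let $\chi$ be the piecewise linear function equal to zero for $\bar t\le\epsilon$ and to one for $\bar t\ge2\epsilon$. Use $G(x,t)^2\le t\int_0^tg^2$ and its analogue at $t=1$. As $\epsilon\downarrow0$,
$$\|\partial_t(\chi G)-g\|_2^2\le C\,E\int_{\bar t\le2\epsilon}g(X,t)^2dt\to0.$$

For fixed $\epsilon$, approximate $-\sigma\chi b$ in $H^1$ by smooth functions $\zeta$ supported in a common compact subinterval. Then $g_\zeta\to\partial_t(\chi G)$ in $L^2$. So $g$ is a limit of scores.

*Step 3: part (i).* By Step 2, the efficient influence function is $(I-\Pi_\infty)\varphi_y$. By (B.10)–(B.12),
$$\sqrt n\,\{\check F_\nu(y)-F_\nu(y)\}=\mathbb G_n\{(I-\Pi_K)\varphi_y\}+o_P(1).$$
Since $\Pi_K\varphi_y\to\Pi_\infty\varphi_y$ in $L^2$, part (i) follows.

*Step 4: part (ii).* We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21). It concerns a differentiable finite-dimensional parameter, a linear tangent set and a subconvex loss. It states that the supremum, over finite sets of local alternatives, of the lower limit of the maximal risk is at least the risk of the efficient Gaussian law.

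Apply it to the midpoint of the competing band at $y_1,\dots,y_l$, with loss $1\{\max_j|z_j|>q\}$. By contiguity, the bound on the half-width also holds under each local alternative. The upper limit of each risk is therefore at most $\alpha$. Hence
$$P\big(\max_j|Z_{\infty,\nu}(y_j)|>q\big)\le\alpha.$$
The process $Z_{\infty,\nu}$ is continuous in $y$. Letting the finite sets increase to a dense set gives $q\ge q_\infty(\alpha)$.

Since $m=o(n)$, allowing the competitor to use both samples changes nothing. The claim about (2.2) follows from Theorem 2.

*Step 5: part (iii).* The two variances are equal only if $g=a(x,v)'\psi_v$ is orthogonal to $\mathcal N$. For this $g$,
$$G(X,t)=\{vt-\min(v,t)\}\,a(x,v)'X,$$
and the factor in braces is nonzero for $t\in(0,1)$.

By (C.2), the product $\{a(x,v)'X\}\{\gamma(t)'X\}$ is then almost surely linear in $X$. By assumption its quadratic part vanishes, so one of the two factors is constant. Choose $t\in(0,1)$ with $\gamma(t)\ne e_1$. Then $a(x,v)$ is proportional to $e_1$, so $x$ is proportional to $J(v)e_1$. Since $x_1=1$, at most one $x$ has this property. ∎

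## Appendix D. Width in Irregular Models

**Proof of Theorem 4.** No constant in this proof depends on $\beta$. Put $\mu=EX$. Compactness gives
$$E|X'\theta|\ge c|\theta|\ \text{ for all }\theta,\qquad E(X'\theta)_+\ge c|\theta|\ \text{ if }x'\theta\ge0\text{ for some }x\in\mathcal X_0. \tag{D.1}$$
For the second bound, an affine function that is nonpositive on the support and nonnegative at an interior point must vanish identically.

Let $(u,b,d)\in\mathcal B$. Then $n^{-1}\sum_iX_i'\theta\,(d_i-u)\le hM|\theta|$ for all $\theta$. Bound the labels by their indicators and apply the first maximal inequality. Uniformly over $\mathcal B$ and $\theta$,
$$E\big[(X'\theta)_+(1\{Y<X'b\}-u)-(X'\theta)_-(1\{Y\le X'b\}-u)\big]\le\epsilon|\theta|, \tag{D.2}$$
where $\epsilon=h\{M+O_P(1)\}$.

Suppose that $x'b>x'\beta(u+2t)$ for some $x\in\mathcal X_0$ and some $t>0$ with $u+2t<1$. We show that $t\le C\epsilon$.

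At each discontinuity $v$ of $\beta$, join $\beta(v-)$, $\beta(v)$ and $\beta(v+)$ by segments, and assign level $v$ to their points. Choose a point $\beta^\circ$ on this completed curve, with level $v\in[u,u+t]$, as follows.

* If $\mu'b\le\mu'\beta(u)$, take $\beta^\circ=\beta(u)$.
* Otherwise, if $\mu'b\ge\mu'\beta(u+t)$, take $\beta^\circ=\beta(u+t)$.
* In the remaining case, take an intermediate point with $\mu'\beta^\circ=\mu'b$.

Put $\theta=b-\beta^\circ$ and $\theta^*=b-\beta(u+2t)$. In every case $(v-u)\mu'\theta=t(\mu'\theta)_+$. Monotonicity gives $X'\theta\ge X'\theta^*$ and $x'\theta\ge x'\theta^*>0$, so $\theta\ne0$.

Monotonicity also gives three bounds:

* $P(Y<X'b\,|X)\ge v$ when $X'\theta>0$;
* $P(Y<X'b\,|X)\ge u+2t\ge v+t$ when $X'\theta^*>0$;
* $P(Y\le X'b\,|X)\le v$ when $X'\theta<0$.

By these bounds and (D.1), the left side of (D.2) is at least
$$(v-u)\mu'\theta+t\,E(X'\theta^*)_+\ge t(\mu'\theta)_++ct|\theta^*|.$$
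Since $X'(\theta-\theta^*)\ge0$, (D.1) also gives $|\theta-\theta^*|\le C\mu'(\theta-\theta^*)$. Hence $|\theta|\le C\{(\mu'\theta)_++|\theta^*|\}$. Comparison with (D.2) yields $t\le C\epsilon$.

The argument applies symmetrically to $-Y$. So, with $t_0=C\epsilon$, every plausible triple satisfies
$$x'\beta(u-t_0)\le x'b\le x'\beta(u+t_0),\qquad x\in\mathcal X_0,$$
each inequality holding whenever its argument lies in $(0,1)$.

It follows that $F^-\ge F-t_0-\varepsilon_n$ and $F^+\le F+t_0+\varepsilon_n$ on $\mathbb R\times\mathcal X_0$. The length of $I(y)$ is therefore at most $2(t_0+\varepsilon_n)$. Lemma 1 completes the proof. ∎
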